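# When One-Dimensional Recovery Carries Over to Kronecker Compressed Smooth Sparse Decomposition

Claude

*Autonomous unpublished manuscript*

Image-based inspection systems can save bandwidth by compressing the rows and the columns of an image with two separate sensing matrices. Kronecker Compressed Smooth Sparse Decomposition (KronCSSD) then separates sparse anomalies from a smooth background by a single convex program. We ask whether this program must succeed when its one-dimensional version succeeds along each mode. The answer is yes for anomalies with at most seven nonzero coefficients and no for eight, even if each mode tolerates a constant fraction of anomalous pixels. We then determine what stronger mode-wise guarantees provide. If the sensors have null space constant $\kappa$ and the one-dimensional decompositions have a small null space constant $\rho$, the guaranteed sparsity saturates at order $\kappa^{-4}\rho^{-2}\ln(1/\rho)$. Without a background, the $\ell_q$ null space property of the sensors preserves the full sparsity level exactly when $q\ge 1+1/\sqrt5$. With a spline background and only an $\ell_1$ guarantee for the one-dimensional decompositions, this threshold rises to $q=2$.

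*Key words*: anomaly detection; Kronecker compressive sensing; null space property; Grothendieck's inequality.

## 1 Introduction

Images of manufactured surfaces often consist of a slowly varying background and a few small defects. Smooth sparse decomposition (Yan et al., 2017) estimates both parts at once, but it needs the whole image. Mou and Shi (2022) introduced Compressed Smooth Sparse Decomposition (CSSD), which works on compressed data, and gave a recovery theorem for one-dimensional (1-D) signals. For images they proposed KronCSSD, which uses one sensing matrix per mode, and left its theory open. Since these matrices are designed one at a time, it matters whether they can also be validated one at a time.

Two kinds of mode-wise guarantees are known for signals without a background. The first uses the restricted isometry property (RIP). Restricted isometry constants satisfy $1+\delta_s(A_1\otimes A_2)\le(1+\delta_s(A_1))(1+\delta_s(A_2))$ (Duarte & Baraniuk, 2012). Jokar and Mehrmann (2009) treat spark and coherence, and Roth et al. (2018) and He and Joseph (2026) treat hierarchical sparsity. The second kind uses the null space property (NSP), which is equivalent to 1-D recovery. Friedland et al. (2014) showed that the NSP of each factor suffices if the modes are decoded separately. Two issues remain:

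(i) A small restricted isometry constant is strictly stronger than the NSP, even after preconditioning (Cahill et al., 2016). The first kind of result therefore does not cover every sensor that works in 1-D.

(ii) The second kind of result replaces the one-step program by a different decoder.

In this paper, we determine what the one-step program inherits from mode-wise null space properties. Each positive result comes with a counterexample that uses a spline background and the pixel basis. To our knowledge, the results are also new for ordinary Kronecker compressive sensing.

Section 2 states the results. Section 3 works out two cases, and Section 4 concludes. The proofs are in the appendices.

## 2 Mode-wise Guarantees for KronCSSD

For mode $\nu\in\{1,2\}$, let $B_\nu\in\mathbb R^{n_\nu\times r_\nu}$ be the smooth basis, $B_{a\nu}\in\mathbb R^{n_\nu\times q_\nu}$ the anomaly basis, and $A_\nu\in\mathbb R^{p_\nu\times n_\nu}$ the sensing matrix. For noise-free data, CSSD along mode $\nu$ is

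$$\min_{\theta,\theta_a}\|\theta_a\|_1\quad\text{s.t.}\quad A_\nu(B_\nu\theta+B_{a\nu}\theta_a)=y',\tag{1}$$

and KronCSSD is

$$\min_{\Theta,\Theta_a}\|\Theta_a\|_1\quad\text{s.t.}\quad A_1\big(B_1\Theta B_2^T+B_{a1}\Theta_aB_{a2}^T\big)A_2^T=Y'.\tag{2}$$

Matrix norms are entrywise, and $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. A program *recovers* an anomaly if, for every background, every minimizer returns the true anomaly coefficients. We address three questions:

(i) What does exact recovery by (1) imply for (2)?

(ii) How much is gained from small null space constants?

(iii) Which mode-wise guarantee preserves the full sparsity level?

Section 2.1 gives the definitions, and Sections 2.2–2.4 answer the questions in order.

### 2.1 The null spaces of the decomposition

**Definition 2.1.** *Null spaces.* Let $M_\nu=A_\nu B_{a\nu}$, and define
$$K_\nu=\ker M_\nu,\qquad W_\nu=\{x: M_\nu x\in\operatorname{range}(A_\nu B_\nu)\},$$
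$$N=\{X: M_1XM_2^T=A_1B_1\Theta B_2^TA_2^T\text{ for some }\Theta\}.\quad ∎$$

The space $K_\nu$ contains the anomalies that the sensor cannot see. The larger space $W_\nu$ contains those that it confuses with a background.

Let $\Pi_\nu$ be the orthogonal projection with kernel $\operatorname{range}(A_\nu B_\nu)$. Then $X\in N$ exactly when $M_1XM_2^T\Pi_2=0$ and $\Pi_1M_1XM_2^T=0$. The row spaces of $M_\nu$ and $\Pi_\nu M_\nu$ are $K_\nu^\perp$ and $W_\nu^\perp$. Hence

$$N=\big(K_1^\perp\otimes W_2^\perp+W_1^\perp\otimes K_2^\perp\big)^\perp=K_1\otimes\mathbb R^{q_2}+\mathbb R^{q_1}\otimes K_2+W_1\otimes W_2.\tag{3}$$

The second equality follows by splitting $\mathbb R^{q_\nu}$ into $K_\nu$, $W_\nu\cap K_\nu^\perp$ and $W_\nu^\perp$.

**Definition 2.2.** *Null space properties.* A subspace $U$ has $\mathrm{NSP}(s)$ if $\|x_S\|_1<\frac12\|x\|_1$ for all nonzero $x\in U$ and all $|S|\le s$. For $\alpha\in[0,1]$, it has $\mathrm{NSP}(s,\alpha,\rho)$ if
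$$\|x_S\|_{2/(2-\alpha)}\le\rho\,s^{-\alpha/2}\|x\|_1\qquad\text{for all }x\in U,\ |S|\le s.\quad ∎$$

Problem (1) recovers all $s$-sparse anomalies if and only if $W_\nu$ has $\mathrm{NSP}(s)$. The same holds for Problem (2) and $N$. The second property is the usual $\ell_q$ null space property with $q=2/(2-\alpha)$, so $\alpha=0$ corresponds to $\ell_1$ and $\alpha=1$ to $\ell_2$. For $\rho<1/2$, it implies $\mathrm{NSP}(s)$ and an $\ell_q$ error bound for approximately sparse anomalies (Foucart & Rauhut, 2013, Chapter 4).

Our counterexamples belong to the following class.

**Definition 2.3.** *Spline instance of size $n$ and order $s$.* On both modes, $B_{a\nu}=I_n$, and $B_\nu$ samples a basis of a space of continuous splines on $[0,1]$ at the points $k/n$. The matrix $A_\nu B_\nu$ has full column rank. The incoherence condition $\mu(B_\nu)<n/(2r_\nu s)$ of Mou and Shi (2022) holds, where $\mu(B)=(n/r)\max\|v\|_\infty^2/\|v\|_2^2$ over nonzero $v\in\operatorname{range}B$. ∎

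### 2.2 Exact recovery along each mode

**Theorem 2.1.** *(i) Let $s\le7$. If CSSD recovers all $s$-sparse anomalies along each mode, then so does KronCSSD. This holds for any number of modes.*

*(ii) For every space of continuous splines there is a constant $C$ with the following property. For all $s\ge1$ and $n\ge Cs$, there is a spline instance on that space in which $A_1=A_2$ has at most $Cs\ln(en/s)$ rows and CSSD recovers all $s$-sparse anomalies, but KronCSSD does not recover the eight-pixel anomaly*
$$H_8=\begin{pmatrix}1&1&1\\1&1&-1\\1&-1&0\end{pmatrix}$$
*placed in a corner of the image.* ∎

Theorem 2.1 shows that no level of exact 1-D recovery certifies more than seven coefficients. The sensors in (ii) use the usual number of measurements, up to a constant, and $s$ may be proportional to $n$. Part (i) is proved in Appendix A and part (ii) in Appendix F.

### 2.3 Small null space constants

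One might expect the failure to disappear when the 1-D problems are solved with a wide margin. The next theorem shows that a margin only postpones it.

**Theorem 2.2.** *Let $0<\kappa\le\rho\le1/2$, and put*
$$t_*=\frac{\ln(1/\rho)}{\kappa^4\rho^2}.$$
*Consider instances in which each $K_\nu$ has $\mathrm{NSP}(s,0,\kappa)$ and each $W_\nu$ has $\mathrm{NSP}(s,0,\rho)$.*

*(i) For every $t\le s$, the space $N$ has $\mathrm{NSP}(t,0,67\varepsilon)$, where $\varepsilon=\max\{\rho,(t/(2t_*))^{1/4}\}$. In particular, if $\rho\le1/150$, KronCSSD recovers all anomalies with at most $\min\{s,10^{-9}t_*\}$ nonzero coefficients.*

*(ii) For every $s$ and all sufficiently large $n$, there is such a spline instance in which KronCSSD fails on an anomaly with at most $C_0t_*$ pixels. Here $C_0$ is an absolute constant.* ∎

Theorem 2.2 determines the guaranteed sparsity up to an absolute constant, including the logarithm. For $\kappa=\rho$, it has order $\min\{s,\rho^{-6}\ln(1/\rho)\}$. The two parts are proved in Appendices C and F.

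### 2.4 The critical exponent

To keep the full sparsity level, one can strengthen the norm in the null space property.

**Theorem 2.3.** *Let $0\le\beta\le\alpha\le1$ and $0<\rho\le1/2$, and put*
$$\gamma=\min\Big\{1,\ 2-\frac{2+\beta}{(1+\alpha)(1+\beta)}\Big\}.$$
*Consider instances in which each $K_\nu$ has $\mathrm{NSP}(s,\alpha,\rho)$ and each $W_\nu$ has $\mathrm{NSP}(s,\beta,\rho)$.*

*(i) The space $N$ has $\mathrm{NSP}(\lfloor s^\gamma\rfloor,0,67\rho)$.*

*(ii) Suppose that $\gamma<1$. For every sufficiently large $s$, and all sufficiently large $n$, there is such a spline instance in which KronCSSD fails on an anomaly with at most $C(\rho)s^\gamma\ln s$ pixels.*

*Consequently, for $\rho\le1/150$, these hypotheses guarantee recovery of all $s$-sparse anomalies, for every $s$, if and only if*
$$\alpha(1+\beta)\ge1.\quad ∎$$

The two parts are proved in Appendices C and F.

### 2.5 Discussion

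#### 2.5.1 The role of the background

Without a background, $W_\nu=K_\nu$, and we may take $\kappa=\rho$ or $\alpha=\beta$. The counterexamples cover this case. Indeed, replacing $A_\nu$ by $\Pi_\nu A_\nu$ and deleting the background makes $W_\nu$ the kernel, and by (3) this can only enlarge $N$.

The condition of Theorem 2.3 then reads $\alpha\ge(\sqrt5-1)/2$, which is $q\ge1+1/\sqrt5$. If a background is present and only the $\ell_1$ property of $W_\nu$ is known, then $\beta=0$ and the condition forces $q=2$.

#### 2.5.2 Decoder selection

If each $W_\nu$ has $\mathrm{NSP}(s)$, the data still determine every $s$-sparse anomaly. We have $\Pi_1Y'\Pi_2=(\Pi_1M_1)\Theta_a(\Pi_2M_2)^T$, and the two factors have kernels $W_1$ and $W_2$. The serial decoder of Friedland et al. (2014, Theorem 3.1) therefore recovers $\Theta_a$. The failures above are caused by solving the problem in one step.

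#### 2.5.3 Scope

The theorems describe the worst sensor with a given 1-D guarantee. They do not assert that Gaussian sensors fail, and they do not conflict with results that assume small restricted isometry constants. The examples in Theorems 2.2 and 2.3 use many knots and very large $n$. We have not optimized these sizes or the numerical constants.

## 3 Case Study

Both cases are exact calculations.

### 3.1 An eight-pixel anomaly

Let
$$E=\begin{pmatrix}1&1&1\\1&1&-1\\1&-1&1\\1&-1&-1\end{pmatrix},\qquad 
F=(f_1,\dots,f_6)=\begin{pmatrix}1&1&1&1&1&1\\1&1&1&1&-1&-1\\1&1&-1&-1&1&-1\\1&-1&1&-1&1&-1\end{pmatrix}.$$
Multiplication gives
$$EH_8E^T=\begin{pmatrix}4&4&2&2\\4&4&-2&-2\\2&-2&4&0\\2&-2&0&-4\end{pmatrix}=f_1f_2^T+f_2f_1^T+f_3f_4^T+f_4f_3^T+f_5f_5^T-f_6f_6^T.$$
Write the right side as $FZF^T$, so that $\|Z\|_1=6$. Let $A^0=(E,\ 0.9F)$, and let $T$ index its first three columns.

The rows of $E$ list all sign vectors of length three up to a global sign. Thus $\|Ex\|_\infty=\|x\|_1$. If $w=(x,z)\in\ker A^0$, then $\|x\|_1=0.9\|Fz\|_\infty\le0.9\|z\|_1$, and so
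$$\|w_T\|_1\le\tfrac9{19}\|w\|_1.\tag{4}$$
Every 1-D anomaly supported on $T$ is therefore recovered. However, the block diagonal matrix
$$X=\operatorname{diag}(H_8,\,-Z/0.81)\tag{5}$$
satisfies $A^0X(A^0)^T=0$. The anomaly $H_8$, of norm $8$, gives the same measurements as an anomaly of norm $200/27<8$.

Appendix D turns this example into one that recovers all sparse supports in 1-D. Allowing a noise tolerance in (2) does not help, since the competing anomaly remains feasible.

### 3.2 A failure caused by the background

Table 1 lists some values of $\gamma$.

Table 1. Guaranteed sparsity of KronCSSD for $\rho\le1/150$

| Norm for $K_\nu$ | Norm for $W_\nu$ | Guaranteed sparsity |
|---|---|---|
| $\ell_2$ | $\ell_1$ | $s$ |
| $\ell_{3/2}$ | $\ell_{3/2}$ | $s$ |
| $\ell_{3/2}$ | $\ell_1$ | $s^{4/5}$ |
| $\ell_{4/3}$ | $\ell_{4/3}$ | $s^{8/9}$ |

Take the sensors supplied by Theorem 2.3(ii) for the third row. In 1-D, they recover every $s$-sparse anomaly in the presence of the spline background. By the second row, they also recover every $s$-sparse image when the model has no background. With both the second mode and the background, they fail on an anomaly with $O(s^{4/5}\ln s)$ pixels.

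## 4 Conclusion

KronCSSD inherits exact 1-D recovery up to sparsity seven and no further. Small null space constants raise this limit to order $\kappa^{-4}\rho^{-2}\ln(1/\rho)$. Stronger norms preserve the full sparsity level exactly when $\alpha(1+\beta)\ge1$.

The quantitative results concern two modes, and Theorem 2.3 leaves a logarithmic gap when $\gamma<1$. The critical exponents for three or more modes remain to be determined.

## 5 Appendices

### Appendix A. Proof of Theorem 2.1(i)

**Lemma A.1.** *Let signs $H_{ij}$ be given on a set $S\subseteq T_1\times T_2$ with $|S|\le7$. There are a partition $T_1=I_1\cup I_2$ and sign vectors $u,v^1,v^2$ such that $H_{ij}=u_iv^c_j$ whenever $(i,j)\in S$ and $i\in I_c$.*

In the language of signed graphs, this is a homomorphism to the negative four-cycle. The pattern $H_8$ is a known obstruction to such a map (Naserasr et al., 2022).

*Proof.* View $S$ as a signed bipartite graph on the rows and columns. If a set of rows spans no cycle with negative sign product, its signs factor as required: propagate them along a spanning forest. It suffices to split the rows into two such sets.

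Repeatedly delete vertices of degree at most one. They lie on no cycle, so the deleted rows may go in either class. The remaining graph has minimum degree at least two, hence at most three rows and three columns. If it has at most two rows, put them in different classes.

If it has three rows, we need two that span no negative cycle. With two columns, the graph is complete and two of its rows agree up to sign. With three columns, at least two rows have degree two. These rows cannot all use the same pair of columns, since the third column would then have degree at most one. Two of them therefore share only one column and span no cycle. ∎

We claim that if $U_1$ and $U_2$ have $\mathrm{NSP}(s)$ with $s\le7$, then so does $(U_1^\perp\otimes U_2^\perp)^\perp$. Take a nonzero $X$ in this space and $S\subseteq\operatorname{supp}X$ with $|S|\le s$. Let $T_1,T_2$ be the rows and columns meeting $S$.

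By compactness, there is $\lambda<1$ with $\|x_{T_\nu}\|_1\le\lambda\|x_{T_\nu^c}\|_1$ on $U_\nu$. By the Hahn–Banach theorem, every sign vector $u$ on $T_\nu$ extends to some $\bar u\in U_\nu^\perp$ whose other entries have modulus at most $\lambda$.

Apply Lemma A.1 to the signs of $X$ on $S$. Let $u'$ equal $u$ on $I_1$ and $-u$ on $I_2$, and set
$$V=\tfrac12(\bar u+\bar u')(\bar v^1)^T+\tfrac12(\bar u-\bar u')(\bar v^2)^T\in U_1^\perp\otimes U_2^\perp.$$
Then $V=\operatorname{sign}X$ on $S$. Since $|x+y|+|x-y|=2\max(|x|,|y|)$, the entries of $V$ have modulus at most $1$, and at most $\lambda$ outside $T_1\times T_2$.

Now $\langle V,X\rangle=0$ gives $\|X_S\|_1<\|X_{S^c}\|_1$, unless $X$ is supported in $T_1\times T_2$. In that case $u^TXv=\bar u^TX\bar v=0$ for all sign vectors $u,v$, which forces $X=0$. This proves the claim.

For $d$ modes, applying all the projections $\Pi_\nu$ shows that $N$ is orthogonal to $W_1^\perp\otimes\dots\otimes W_d^\perp$. The claim and induction on $d$ complete the proof. ∎

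### Appendix B. A dual certificate for two modes

Fix subspaces $U_\nu\subseteq\mathbb R^{q_\nu}$, index sets $T_\nu$, and positive weights $a_i,b_j$ such that
$$\sum_{i\in T_1}a_i|x_i|\le\|x\|_1\ \ (x\in U_1),\qquad\sum_{j\in T_2}b_j|x_j|\le\|x\|_1\ \ (x\in U_2).\tag{6}$$
Vectors indexed by $T_\nu$ are padded with zeros. Let $H$ be a matrix supported in $T_1\times T_2$.

A *column representation of cost $\varepsilon$* is a pair of finitely valued random vectors $u\in\mathbb R^{T_1}$, $g\in\mathbb R^{T_2}$ with
$$H=\mathbb E\,ug^T,\qquad|u_i|\le a_i,\qquad\mathbb E|g_j|\le\varepsilon,\qquad\mathbb Eg_j^2\le\varepsilon^2b_j^2.$$
A *row representation of cost $\varepsilon$* is the transposed notion:
$$H=\mathbb E\,hv^T,\qquad|v_j|\le b_j,\qquad\mathbb E|h_i|\le\varepsilon,\qquad\mathbb Eh_i^2\le\varepsilon^2a_i^2.$$

The next lemma joins the two. Its proof uses the Boolean sum of spline blending (Gordon, 1971) and the Gaussian sign argument behind the little Grothendieck theorem (see Pisier, 2012).

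**Lemma B.1.** *If $H$ has column and row representations of cost $\varepsilon$, then $|\langle X,H\rangle|\le9\varepsilon\|X\|_1$ for all $X\perp U_1^\perp\otimes U_2^\perp$.*

*Proof.* By (6) and the Hahn–Banach theorem, every $u\in\mathbb R^{T_1}$ with $|u_i|\le a_i$ admits $\varphi(u)\in\mathbb R^{q_1}$ with $\|\varphi(u)\|_\infty\le1$ and $u-\varphi(u)\in U_1^\perp$. Define $\psi(v)$ in the same way on mode 2.

We first construct a linear substitute for $\varphi$. Let $z_i$, $i\in T_1$, be vectors in a Hilbert space with $\|z_i\|\le a_i$. We claim that there is a matrix $\Lambda$, with zero columns outside $T_1$, such that
$$e_i-\Lambda e_i\in U_1^\perp\ \ (i\in T_1),\qquad\Big\|\sum_i\Lambda_{ki}z_i\Big\|\le\sqrt2\ \ \text{for every }k.\tag{7}$$

Add to each $z_i$ a component in a new orthogonal direction, obtaining linearly independent vectors $z_i'$ of norm $\sqrt2a_i$. In their span, let $z_i^*$ be the dual basis and $\Gamma$ a standard Gaussian vector. Put $w_i=a_i\operatorname{sign}\langle\Gamma,z_i'\rangle$, so that $\mathbb Ew_i\Gamma=z_i'/\sqrt\pi$. Define
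$$\Lambda e_i=\sqrt\pi\,\mathbb E\big[\varphi(w)\langle\Gamma,z_i^*\rangle\big].$$
Since $e_i=\sqrt\pi\,\mathbb E[w\langle\Gamma,z_i^*\rangle]$, the first part of (7) holds. Moreover, $\sum_i\Lambda_{ki}z_i'=\sqrt\pi\,\mathbb E[\varphi(w)_k\Gamma]$ has norm at most $\sqrt\pi\sqrt{2/\pi}=\sqrt2$. Dropping the added components gives the second part.

Let $\Lambda_1$ be given by (7) for $z_i=(h_i/\varepsilon,\,u_i)/\sqrt2\in L_2\oplus L_2$. Let $\Lambda_2$ be its mode-2 analogue for $z_j=g_j/\varepsilon$. Then
$$\|(\Lambda_1h)_k\|_{L_2}\le2\varepsilon,\qquad\|(\Lambda_1u)_k\|_{L_2}\le2,\qquad\|(\Lambda_2g)_l\|_{L_2}\le\sqrt2\varepsilon.$$

Put $\Phi=\mathbb E\,\varphi(u)g^T$ and $\Psi=\mathbb E\,h\psi(v)^T$. The columns of $H-\Phi$ lie in $U_1^\perp$, and its rows are supported on $T_2$. The transposed statement holds for $H-\Psi$. Hence each term of
$$V=(H-\Phi)(I-\Lambda_2)^T+(I-\Lambda_1)(H-\Psi)-(I-\Lambda_1)H(I-\Lambda_2)^T$$
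lies in $U_1^\perp\otimes U_2^\perp$. Expanding gives
$$V-H=-\Phi-\Psi+\mathbb E\,\varphi(u)(\Lambda_2g)^T+\mathbb E\,(\Lambda_1h)\psi(v)^T-\mathbb E\,(\Lambda_1u)(\Lambda_2g)^T.$$
By Cauchy–Schwarz, $\|V-H\|_\infty\le(1+1+\sqrt2+2+2\sqrt2)\varepsilon<9\varepsilon$. The lemma follows from $\langle X,V\rangle=0$. ∎

We build the representations from real and complex Riesz products, a classical device in harmonic analysis (see Blei, 2001).

**Lemma B.2.** *Assume (6), $0<\varepsilon\le1$, and $a_i,b_j\ge1/\varepsilon$. Let $S\subseteq T_1\times T_2$ be partitioned into $S_1$ and $S_2$ so that*
$$\sum_{i:(i,j)\in S_1}(\varepsilon a_i)^{-2}\le2\ln b_j\quad\text{for every }j,\tag{8}$$
$$\sum_{j:(i,j)\in S_2}(\varepsilon a_ib_j)^{-2}\le1\quad\text{for every }i,\tag{9}$$
$$\sum_{i:(i,j)\in S}(\varepsilon a_ib_j)^{-2}\le1\quad\text{for every }j.\tag{10}$$
*Then $\|X_S\|_1\le9(1+e)\varepsilon\|X\|_1$ for all $X\perp U_1^\perp\otimes U_2^\perp$.*

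*Proof.* Let $H=(\operatorname{sign}X)_S$ and $c_{ij}=H_{ij}/(\varepsilon a_i)\in[-1,1]$.

For $S_1$, take independent uniform signs $\sigma_i$, and set
$$u_i=a_i\sigma_i,\qquad g_j=\varepsilon\prod_{i:(i,j)\in S_1}(1+c_{ij}\sigma_i)\ge0.$$
Then $\mathbb E\,ug^T=H_{S_1}$ and $\mathbb E|g_j|=\varepsilon$. By (8), $\mathbb Eg_j^2=\varepsilon^2\prod(1+c_{ij}^2)\le\varepsilon^2b_j^2$. This is a column representation of cost $\varepsilon$.

For $S_2$, take independent symmetric variables $\xi_j\in\{0,\pm1\}$ with $\mathbb E\xi_j^2=b_j^{-2}$, and set
$$\omega_{ij}=1+c_{ij}^2(b_j^{-2}-\xi_j^2)+\sqrt{-1}\,c_{ij}\xi_j.$$
Then $\mathbb E\omega_{ij}=1$ and $\mathbb E\omega_{ij}\xi_j=\sqrt{-1}\,c_{ij}b_j^{-2}$. We also have $|\omega_{ij}|\le y$, where $y=1+c_{ij}^2b_j^{-2}$. This is an equality if $\xi_j=0$, and otherwise
$$|\omega_{ij}|^2=y^2-c_{ij}^2(2y-1-c_{ij}^2)\le y^2.$$
Define
$$u_i=\frac{a_i}{e}\operatorname{Im}\prod_{j:(i,j)\in S_2}\omega_{ij},\qquad g_j=e\varepsilon b_j^2\xi_j.$$
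By (9), the product has modulus at most $e$, so $|u_i|\le a_i$. Independence gives $\mathbb E\,ug^T=H_{S_2}$. This is a column representation of cost $e\varepsilon$.

Now choose the first representation with probability $1/(1+e)$ and the second with probability $e/(1+e)$, and divide $g$ by the probability of the choice made. The result is a column representation of $H$ of cost $(1+e)\varepsilon$. By (10), the second construction applied to $H^T$ gives a row representation of cost $e\varepsilon$. Lemma B.1 completes the proof. ∎

### Appendix C. Proofs of Theorems 2.2(i) and 2.3(i)

Let $X\in N$. In both proofs we split a support $S$ into $S'$ and $S''$. We apply Lemma B.2 to $S'$ with $U_1=K_1$ and $U_2=W_2$, as (3) permits. The part $S''$ is treated in the same way with the modes exchanged. The constant comes from $18(1+e)<67$.

*Proof of Theorem 2.2(i).* We may assume $\varepsilon\le1$. Let $|S|\le t$, and let $S'$ consist of the entries in columns that meet $S$ at most $\sqrt t$ times. The remainder $S''$ occupies at most $\sqrt t$ columns, so each row meets it at most $\sqrt t$ times.

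Let $T_1,T_2$ be the rows and columns meeting $S$. Since $t\le s$, (6) holds with $a_i=1/\kappa$ and $b_j=1/\rho$. Both weights are at least $1/\varepsilon$.

Put $L=2\varepsilon^2\kappa^{-2}\ln(1/\rho)$. Let $S_1$ consist of the entries of $S'$ in columns with at most $L$ entries, and let $S_2=S'\setminus S_1$. Then (8) holds. The set $S_2$ meets at most $t/L$ columns, so the sum in (9) is at most
$$\frac tL\cdot\frac{\kappa^2\rho^2}{\varepsilon^2}=\frac{t}{2\varepsilon^4t_*}\le1.$$
The sum in (10) is at most $\sqrt t\,\kappa^2\rho^2/\varepsilon^2\le\sqrt{2\rho^2\ln(1/\rho)}\le1$. Finally, if $\rho\le1/150$ and $t\le10^{-9}t_*$, then $67\varepsilon\le67/150<1/2$. ∎

*Proof of Theorem 2.3(i).* Let $1\le t=|S|\le s^\gamma$ and $R=s/t\ge s^{1-\gamma}$. Let $D_i$ and $\Delta_j$ count the entries of $S$ in row $i$ and column $j$. On the rows and columns meeting $S$, set
$$a_i=(RD_i)^{\alpha/2}/\rho,\qquad b_j=(R\Delta_j)^{\beta/2}/\rho,\qquad\varepsilon=\rho.$$
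Since $\sum_iRD_i=\sum_jR\Delta_j=s$, Hölder's inequality gives (6). Put
$$S'=\{(i,j)\in S:\Delta_j\le D_i\},\qquad S_1=\{(i,j)\in S':\Delta_j\le(RD_i)^\alpha\},\qquad S_2=S'\setminus S_1.$$

For (8), each of the at most $\Delta_j$ terms is at most $1/\Delta_j$. The sum is at most $1\le2\ln2\le2\ln b_j$.

For (9), fix $i$ and put $y=RD_i\ge1$. At most $ty^{-\alpha}$ columns have $\Delta_j>y^\alpha$. Row $i$ therefore has at most $R^{-1}\min\{y,sy^{-\alpha}\}$ entries in $S_2$. Each contributes at most $y^{-\alpha}(Ry^\alpha)^{-\beta}$, so the sum is at most
$$R^{-1-\beta}\min\{y,sy^{-\alpha}\}\,y^{-\alpha(1+\beta)}.$$
If $\alpha(1+\beta)\ge1$, this is at most $1$. Otherwise,
$$1-\gamma=\frac{1-\alpha-\alpha\beta}{(1+\alpha)(1+\beta)}.\tag{11}$$
The bound is then largest at $y=s^{1/(1+\alpha)}$, where it equals $(s^{1-\gamma}/R)^{1+\beta}\le1$.

For (10), column $j$ has at most $\min\{\Delta_j,t/\Delta_j\}$ entries in $S'$. Each contributes at most $(R\Delta_j)^{-\alpha-\beta}$. If $\alpha+\beta\ge1$, the sum is at most $1$. Otherwise, (11) holds and the bound is largest at $\Delta_j=\sqrt t$, where its square is $s^{1-\alpha-\beta}R^{-(1+\alpha+\beta)}$. This is at most $1$, because
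$$(1-\gamma)(1+\alpha+\beta)-(1-\alpha-\beta)=\frac{\beta(1-\alpha+\beta)}{(1+\alpha)(1+\beta)}\ge0.\quad ∎$$

### Appendix D. Embedding an example into a spline instance

The next lemma converts a null space inequality on one set $T$ into an inequality on all sets of size $s$. Cahill et al. (2016) also adjoin a designed component to a random kernel, in their case to separate the NSP from the RIP.

**Lemma D.1.** *Let $T,O$ be disjoint nonempty finite sets, and let $K^0\subseteq W^0\subseteq\mathbb R^{T\cup O}$. Fix $\delta>0$ and a space $\mathcal V$ of continuous splines of dimension $r\ge\max\{1,\dim W^0-\dim K^0\}$. There is a constant $C$ such that the following holds for all $s\ge1$ and $n\ge Cs$.*

*Identify $T$ with the first $|T|$ pixels, let $B$ sample a basis of $\mathcal V$, and let $B_a=I_n$. There are a matrix $A$ with at most $Cs\ln(en/s)$ rows, with associated spaces $K\subseteq W$, and a matrix $J:\mathbb R^{T\cup O}\to\mathbb R^n$ such that:*

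*(a) $AB$ has full column rank, and $\mu(B)<n/(2rs)$.*

*(b) The columns of $J$ have disjoint supports and unit $\ell_1$ norm, $J$ fixes the coordinates in $T$, $JK^0\subseteq K$, and $JW^0\subseteq W$.*

*(c) For every $x\in W$ there is $w\in W^0$, with $w\in K^0$ if $x\in K$, such that*
$$\|w\|_1\le(1+\delta)\|x\|_1,\qquad\|(x-w_T)_S\|_1\le\delta\|x\|_1\quad\text{for all }|S|\le s.$$

*Proof.* Constants in $O(\cdot)$ depend only on $T,O,K^0,W^0$ and $\mathcal V$. Let $\mathcal V_n=\operatorname{range}B$. The space $\mathcal V$ is finite-dimensional and consists of Lipschitz functions. For large $n$, the sample vector $v$ of a function in $\mathcal V$ therefore has $\|v\|_1/n$ comparable to any fixed norm of that function. In particular,
$$\|v\|_\infty=O(n^{-1})\|v\|_1,\qquad\max_k|v_{k+1}-v_k|=O(n^{-2})\|v\|_1.\tag{12}$$
It follows that $B$ has full column rank and $\mu(B)=O(1)$.

For $o\in T$, let $\chi_o=e_o$. For $o\in O$, choose disjoint intervals outside $T$, each of even length at least $n/(2|O|)$. Let $\chi_o$ alternate between $1$ and $-1$ on its interval and vanish elsewhere. Define $Je_o=\chi_o/\|\chi_o\|_1$. By (12),
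$$\sum_{o\in T\cup O}|\langle\chi_o,v\rangle|=O(n^{-1})\|v\|_1\qquad(v\in\mathcal V_n).$$

For every $\eta>0$, there is a subspace of $\mathbb R^n$ with $\mathrm{NSP}(s,0,\eta)$ and codimension at most $C(\eta)s\ln(en/s)$. The kernel of a Gaussian matrix is an example (Foucart & Rauhut, 2013, Chapter 9). Let $G$ consist of its vectors orthogonal to $\mathcal V_n$ and to every $\chi_o$.

Consider $x=Jw+v+g$ with $w\in W^0$, $v\in\mathcal V_n$ and $g\in G$. Taking inner products with the $\chi_o$ and with $v$ gives
$$\|w\|_1\le\|x\|_1+O(n^{-1})\|v\|_1,$$
$$\|v\|_1^2/n\le\|v\|_2^2=\langle v,x-Jw\rangle\le O(n^{-1})\|v\|_1(\|x\|_1+\|w\|_1).$$
For large $n$, we obtain
$$\|w\|_1\le(1+O(n^{-1}))\|x\|_1,\qquad\|v\|_1+\|g\|_1=O(\|x\|_1).\tag{13}$$
Thus the sum $JW^0+\mathcal V_n+G$ is direct. The entries of $Jw-w_T$ and of $v$ are $O(n^{-1})\|x\|_1$, so
$$\|(x-w_T)_S\|_1=O(s/n+\eta)\|x\|_1\qquad(|S|\le s).\tag{14}$$

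Write $W^0=K^0\oplus L^0$, and fix an injective linear map from $L^0$ into $\mathcal V$. Let $\iota(c)\in\mathcal V_n$ be the sampled image of $c\in L^0$. Choose $A$ of full row rank with kernel
$$K=JK^0+\{Jc+\iota(c):c\in L^0\}+G.$$
Its number of rows is at most the codimension of $G$. Directness gives $K\cap\mathcal V_n=\{0\}$, and we have $W=K+\mathcal V_n=JW^0+\mathcal V_n+G$. This proves (a) and (b) when $C$ is large.

If $x\in K$, then $w=w'+c$ with $w'\in K^0$, $c\in L^0$ and $v=\iota(c)$. Here $\|c\|_1=O(n^{-1})\|v\|_1=O(n^{-1})\|x\|_1$, so (13) and (14) also hold with $w'$ in place of $w$. Taking $\eta$ small and then $C$ large proves (c). ∎

Suppose that the lemma is applied on both modes, and define $N^0$ from $K_\nu^0,W_\nu^0$ by (3). Let $X\in N^0$ have more than half of its $\ell_1$ norm on a set $S\subseteq T_1\times T_2$. By (b) and (3), $\tilde X=J_1XJ_2^T$ belongs to $N$. It has the same $\ell_1$ norm as $X$ and the same entries on $S$. KronCSSD then fails on $\tilde X_S$, because $-\tilde X_{S^c}$ is feasible and has smaller norm.

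### Appendix E. A rectangular obstruction

We use Grothendieck's inequality in the following form (see Pisier, 2012; the real Grothendieck constant is less than $2$). If a finite matrix has entries $\langle y_\omega,y'_{\omega'}\rangle$ with $\|y_\omega\|_2\le R$ and $\|y'_{\omega'}\|_2\le1$, then it equals $\sum_{f,f'}Z_{ff'}f(f')^T$ for some $Z$ with $\|Z\|_1\le2R$. The sum runs over all pairs of sign vectors.

**Lemma E.1.** *Let $0<\kappa_\nu\le\rho_\nu$ and $\zeta=\min\{\kappa_1\rho_2,\rho_1\kappa_2\}$. Let positive integers $k_1,k_2$ satisfy*
$$\kappa_1^2k_1\ge64\ln(k_2/k_1),\qquad\zeta^2k_2\ge10^4.\tag{15}$$
*There are spaces $K_\nu^0\subseteq W_\nu^0\subseteq\mathbb R^{T_\nu\cup O_\nu}$, with $|T_\nu|=k_\nu$, such that*
$$\sqrt{k_\nu}\|w_{T_\nu}\|_2\le\kappa_\nu\|w\|_1\ \ (w\in K_\nu^0),\qquad\sqrt{k_\nu}\|w_{T_\nu}\|_2\le\rho_\nu\|w\|_1\ \ (w\in W_\nu^0),\tag{16}$$
*and some $X\in N^0$ has $\|X_{T_1\times T_2}\|_1>\frac12\|X\|_1$.*

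*Proof.* We first define the spaces. Let $\Omega_\nu$ be a $1/2$-net of the unit sphere of $\mathbb R^{k_\nu}$ with at most $5^{k_\nu}$ points. Let $O_\nu$ be the set of all sign functions on $\Omega_\nu\times\{0,1\}$. Put $\lambda_\nu(0)=\kappa_\nu$ and $\lambda_\nu(1)=\rho_\nu$. For $\omega=(u,\sigma)\in\Omega_\nu\times\{0,1\}$, define
$$\ell_\omega=\big(2\sqrt{k_\nu}\,u,\ \lambda_\nu(\sigma)(f(\omega))_{f\in O_\nu}\big)\in\mathbb R^{T_\nu\cup O_\nu}.$$
Let $K_\nu^0$ be the orthogonal complement of all the $\ell_\omega$, and $W_\nu^0$ that of the $\ell_\omega$ with $\sigma=1$. Since $\|x\|_2\le2\max_{u\in\Omega_\nu}\langle u,x\rangle$, (16) holds.

Next we choose the anomaly. Let $H$ be a uniformly random $k_1\times k_2$ sign matrix, and put $\tau=\kappa_1\sqrt{k_1}/4$. For $u\in\Omega_1$, write $H^Tu=c(u)+z(u)$, where $c(u)$ clips each coordinate to $[-\tau,\tau]$.

The coordinates $\xi_j$ of $H^Tu$ are independent. They satisfy $\mathbb Ee^{y\xi_j}\le e^{y^2/2}$ for all real $y$, and hence $\mathbb Ee^{\xi_j^2/4}\le\sqrt2$. When $|\xi_j|>\tau$, we have $z_j(u)^2\le\xi_j^2-\tau^2$. By (15), $k_2e^{-\tau^2/4}\le k_1$. Therefore
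$$\mathbb E\sum_{u\in\Omega_1}e^{\|z(u)\|_2^2/4}\le5^{k_1}\big(1+\sqrt2e^{-\tau^2/4}\big)^{k_2}\le5^{k_1}e^{\sqrt2k_1}\le e^{4k_1}.$$
Fix $H$ such that $\|z(u)\|_2\le4\sqrt{k_1}$ for all $u\in\Omega_1$.

We now cancel the two parts of $H^Tu$. Write $\omega=(u,\sigma)$ on mode 1 and $\omega'=(v,\sigma')$ on mode 2. Every function bounded by $1$ is a convex combination of sign functions. There is therefore $P\in\mathbb R^{O_1\times T_2}$ with
$$\sum_fP_{fj}f(\omega)=\frac{2\sqrt{k_1}\,c_j(u)}{\lambda_1(\sigma)},\qquad\|P\|_1\le\frac{2k_2\sqrt{k_1}\,\tau}{\kappa_1}=\frac{k_1k_2}2.$$

Put $m_{00}=0$, and put $m_{\sigma\sigma'}=1/(\lambda_1(\sigma)\lambda_2(\sigma'))\le1/\zeta$ for the other three pairs. The number $m_{\sigma\sigma'}\langle z(u),v\rangle$ is the inner product of $(m_{\sigma0}z(u),m_{\sigma1}z(u))$ with $(v,0)$ or $(0,v)$, according to the value of $\sigma'$. The first vector has norm at most $4\sqrt{2k_1}/\zeta$. Grothendieck's inequality and (15) give $Z\in\mathbb R^{O_1\times O_2}$ with
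$$\sum_{f,f'}Z_{ff'}f(\omega)f'(\omega')=4\sqrt{k_1k_2}\,m_{\sigma\sigma'}\langle z(u),v\rangle,\qquad\|Z\|_1\le\frac{32\sqrt2\,k_1\sqrt{k_2}}{\zeta}<\frac{k_1k_2}2.$$

Let
$$X=\begin{pmatrix}H&0\\-P&-Z\end{pmatrix}.$$
Whenever $(\sigma,\sigma')\ne(0,0)$,
$$\ell_\omega^TX\ell_{\omega'}=4\sqrt{k_1k_2}\,\langle H^Tu-c(u)-z(u),\,v\rangle=0.$$
By (3), $X\in N^0$. Finally, $\|H\|_1=k_1k_2>\|P\|_1+\|Z\|_1$. ∎

### Appendix F. Proofs of Theorems 2.1(ii), 2.2(ii) and 2.3(ii)

In each case, the last paragraph of Appendix D gives the failure of KronCSSD. It remains to choose the parameters and check the 1-D hypotheses.

*Proof of Theorem 2.1(ii).* Take $K^0=W^0=\ker A^0$ from Section 3.1, so that any spline space is allowed. Apply Lemma D.1 with $\delta=0.01$. By (4), every nonzero $x\in W$ and every $|S|\le s$ satisfy
$$\|x_S\|_1\le\big(1.01\cdot\tfrac9{19}+0.01\big)\|x\|_1<\tfrac12\|x\|_1.$$
The matrix (5) lies in $N^0$ and has more than half of its norm on the support of $H_8$. ∎

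*Proof of Theorem 2.2(ii).* Take $\kappa_\nu=\kappa/2$, $\rho_\nu=\rho/2$, and
$$k_1=\lceil10^6\kappa^{-2}\ln(1/\rho)\rceil,\qquad k_2=\lceil2\cdot10^5\kappa^{-2}\rho^{-2}\rceil.$$
Then $k_2/k_1\le\rho^{-2}$, both conditions in (15) hold, and $k_1k_2\le C_0t_*$.

Apply Lemma E.1, and then Lemma D.1 with $\delta=\kappa/4$ and a spline space of large enough dimension. For $x\in K_\nu$ and $|S|\le s$, (16) gives
$$\|x_S\|_1\le\big((1+\delta)\kappa/2+\delta\big)\|x\|_1\le\kappa\|x\|_1.$$
The same calculation gives the constant $\rho$ on $W_\nu$. ∎

*Proof of Theorem 2.3(ii).* Put $C_1=10^4(2/\rho)^4$ and
$$s_1=s^{\alpha/(1+\alpha)},\qquad s_2=s^{1-1/((1+\alpha)(1+\beta))},\qquad k_1=\lceil C_1s_1\ln s\rceil,\qquad k_2=\lceil C_1s_2\rceil.$$
Then
$$s_1\le s_2,\qquad s_1s_2=s^\gamma,\qquad(s_1/s)^\alpha=1/s_1,\qquad(s_2/s)^\beta=s_1/s_2.$$
For large $s$, we have $s_\nu\le k_\nu\le s$ and $k_1k_2\le4C_1^2s^\gamma\ln s$.

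Take $\kappa_\nu=(\rho/2)(k_\nu/s)^{\alpha/2}$ and $\rho_\nu=(\rho/2)(k_\nu/s)^{\beta/2}$. Since $\alpha\ge\beta$ and $s_1\le s_2$, we have $\kappa_\nu\le\rho_\nu$ and
$$\kappa_1^2k_1\ge(\rho/2)^2C_1\ln s\ge64\ln(k_2/k_1),$$
$$\zeta^2k_2\ge(\rho/2)^4(s_1/s)^\alpha(s_2/s)^\beta C_1s_2=10^4.$$

Apply Lemma E.1, and then Lemma D.1 with $\delta=\rho s^{-\alpha/2}/4$ and a spline space of large enough dimension. For $w\in K_\nu^0$, Hölder's inequality and (16) give
$$\|w_{T_\nu}\|_{2/(2-\alpha)}\le k_\nu^{(1-\alpha)/2}\|w_{T_\nu}\|_2\le(\rho/2)s^{-\alpha/2}\|w\|_1.$$
For $x\in K_\nu$ and $|S|\le s$, it follows that
$$\|x_S\|_{2/(2-\alpha)}\le\big((1+\delta)(\rho/2)s^{-\alpha/2}+\delta\big)\|x\|_1\le\rho s^{-\alpha/2}\|x\|_1.$$
Since $\delta\le\rho s^{-\beta/2}/4$, the same calculation shows that $W_\nu$ has $\mathrm{NSP}(s,\beta,\rho)$. ∎
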